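# Optimal Projected Tensor-Tensor Products for a Class of Complex Gaussian Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected tensor-tensor products have an Eckart–Young theorem for each fixed transformation matrix, but that theorem does not say which matrix to use. We determine the best matrix for circular complex Gaussian tensors with separable covariance. The covariance along the tubes is arbitrary, and the precision of the frontal slices is a Kronecker sum. Among all transformations chosen independently of the sample, the Karhunen–Loève transform minimizes the expected squared error of the globally truncated tensor SVD, for every tensor size, projection dimension, and rank budget. The proof rests on a new inequality for random matrices. For any jointly circular Gaussian family of complex Ginibre matrices, a sum of increasing functions of their singular values is smallest in the convex order when the matrices are independent. We prove this, and an extension to Kronecker-sum precisions, by counting dimensions in polynomial ideals. The inequality fails for real matrices, and we do not treat real data.

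## 1. Introduction

A tensor-tensor product transforms the tubes of a third-order tensor and then treats the frontal slices as separate matrices [1, 2]. For a unitary transformation, discarding the smallest singular values of these slices gives a best low-rank approximation [3]. Keegan and Newman [4] extended this theory to projected products, defined by a matrix $\mathbf Q\in\mathbb C^{n_3\times p}$ with orthonormal columns. Their most economical representation, the $\star_{\mathbf Q}$-SVDII, lets the singular values of all $p$ slices compete for one storage budget.

The choice of $\mathbf Q$ is unresolved in [4]. The leading left singular vectors $\mathbf U_3(:,1{:}p)$ of the mode-3 unfolding minimize the projection error and perform best in the experiments. However, a $2\times2\times2$ example shows that they need not minimize the total error. This suggests asking whether principal components are optimal on average.

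Classical principal component theory does not answer this question. The retained singular vectors, and the rank given to each slice, depend on the sample. The expected error therefore involves the joint law of all singular values of several correlated random matrices.

### 1.1. Our Contributions

We answer the question for a circular complex Gaussian model with an arbitrary covariance $\boldsymbol\Sigma$ along the tubes (Definition 2.3). The frontal slices may be white, may have an arbitrary covariance on one side, or may be discrete Gaussian free fields.

* **Exact optimality (Theorem 4.1).** The leading eigenvectors of $\boldsymbol\Sigma$, the population version of $\mathbf U_3$, minimize the expected squared $\star_{\mathbf Q}$-SVDII error over all fixed $\mathbf Q$, for every budget. Outside degenerate cases, there are no other minimizers.
* **A decoupling inequality (Theorem 3.1).** Among jointly circular Gaussian couplings of complex Ginibre matrices, independence minimizes sums of increasing functions of singular values in the convex order. The matrices may have different sizes and arbitrary cross-covariances. The functions may involve interior and smallest singular values.
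* **Learning the optimum (Corollary 4.3).** In the same model, the matrix $\mathbf U_3$ computed from independent training tensors approaches the optimal error at an explicit rate, with no spectral gap assumption.

### 1.2. Related Work

The transformations that admit an Eckart–Young theorem are characterized in [5]; see also [6]. Methods for selecting one include variance maximization [7] and Riemannian optimization [8]. Neither identifies a global minimizer of the truncation error.

For $1\times1$ slices, the $\star_{\mathbf Q}$-SVDII keeps the largest coefficients of a vector. Mallat and Zeitouni [9] conjectured that the Karhunen–Loève basis is optimal for this task when the vector is real Gaussian. The conjecture is known up to a universal factor in the error [10], and up to a factor $1+O(\kappa^{-1/2})$ in the energy retained by $\kappa$ coefficients [11]. Our problem is a complex, matrix-valued analogue, and we do not settle the real conjecture. We follow the plan proposed in [9]: first remove the dependence, then use majorization. Our main work is the first step.

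The Gaussian correlation inequality [12, 13] applies to convex events such as $\{\sigma_1\le t\}$, but not to $\{\sigma_j\le t\}$ for $j\ge2$. Complex structure has been used to prove correlation inequalities for products of linear forms [14] and for plurisubharmonic functions [15].

Our proof combines three classical tools: coherent states [16, 17], invariant ideals of polynomials on matrices [18], and spectrum estimation by Young diagrams [19, 20]. The connection between Schur measures and Gaussian matrices with Kronecker-sum precision appears in [21].

### 1.3. Outline of the Paper

Section 2 defines the approximation and the data model. Section 3 proves the decoupling inequality. Section 4 finds the optimal transformations and shows that separability cannot be dropped. Section 5 lists open questions.

## 2. Background

For $\mathcal A\in\mathbb C^{n_1\times n_2\times n_3}$, the mode-3 product is given by $(\mathcal A\times_3\mathbf B)_{:,:,i}=\sum_l B_{il}\mathcal A_{:,:,l}$. The columns of the unfolding $\mathbf A_{(3)}$ are the tubes of $\mathcal A$. We write $\mathrm{St}_{n_3,p}(\mathbb C)$ for the set of $n_3\times p$ matrices with orthonormal columns.

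For a matrix $\mathbf Z$ whose smaller dimension is $r$, let
$$x(\mathbf Z)=(\sigma_1(\mathbf Z)^2,\dots,\sigma_r(\mathbf Z)^2)\in W_r:=\{x_1\ge\dots\ge x_r\ge0\}.$$
A function $F$ on $W_r$ is *increasing* if $x\le x'$ coordinatewise implies $F(x)\le F(x')$. We abbreviate $F(x(\mathbf Z))$ to $F(\mathbf Z)$.

**Definition 2.1 ($\star_{\mathbf Q}$-SVDII with budget $\kappa$).** Let $\mathbf Q\in\mathrm{St}_{n_3,p}(\mathbb C)$, $r=\min(n_1,n_2)$, and $1\le\kappa\le rp$. Among the $rp$ singular triplets of the frontal slices of $\widehat{\mathcal A}=\mathcal A\times_3\mathbf Q^H$, keep $\kappa$ with the largest singular values. Applying $\times_3\mathbf Q$ to the result gives $\mathcal A_\kappa(\mathbf Q)$.

In [4], $\kappa$ is obtained from an energy parameter. Here it is prescribed, which fixes the storage cost. The tensor $\mathcal A_\kappa(\mathbf Q)$ is a nearest point to $\mathcal A$ in
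$$\mathcal B_\kappa(\mathbf Q)=\Big\{\mathcal X\times_3\mathbf Q:\ \sum_i\operatorname{rank}\mathcal X_{:,:,i}\le\kappa\Big\};$$
see [4, Section 4.1]. Let $N_t$ be the number of squared singular values of the slices of $\widehat{\mathcal A}$ that exceed $t$. The sum of the $\kappa$ largest squared singular values is $\int_0^\infty\min(N_t,\kappa)\,dt$, so
$$\|\mathcal A-\mathcal A_\kappa(\mathbf Q)\|_F^2=\|\mathcal A\|_F^2-\int_0^\infty\min(N_t,\kappa)\,dt.\tag{2.1}$$

A *circular Gaussian* vector is a complex linear image of a standard complex Gaussian vector. Its law is determined by its covariance.

**Definition 2.2 (Kronecker-sum Gaussian matrix).** Let $\mathbf P_1,\mathbf P_2$ be Hermitian, with $\lambda_{\min}(\mathbf P_1)+\lambda_{\min}(\mathbf P_2)>0$. A random matrix $\mathbf G\in\mathbb C^{n_1\times n_2}$ is Kronecker-sum Gaussian if its density is proportional to
$$\exp\big(-\operatorname{tr}(\mathbf G^H\mathbf P_1\mathbf G)-\operatorname{tr}(\mathbf G\mathbf P_2\mathbf G^H)\big).$$

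The choice $\mathbf P_1=\mathbf I$, $\mathbf P_2=\mathbf 0$ gives a *Ginibre* matrix. Taking only $\mathbf P_2=\mathbf 0$ gives independent columns with any common positive definite covariance. Taking both to be Dirichlet second-difference matrices gives the complex Gaussian free field on a grid.

**Definition 2.3 (data model).** Let $\boldsymbol\Sigma\ne\mathbf 0$ be positive semidefinite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_{n_3}$. We consider
$$\mathcal A=\mathcal G\times_3\boldsymbol\Sigma^{1/2},$$
where the frontal slices of $\mathcal G$ are independent copies of a Kronecker-sum Gaussian matrix $\mathbf G$. A *Karhunen–Loève transform* $\mathbf Q_\star\in\mathrm{St}_{n_3,p}(\mathbb C)$ has as columns eigenvectors of $\boldsymbol\Sigma$ for $\lambda_1,\dots,\lambda_p$, in any order.

In this model, $\mathbb E[\mathbf A_{(3)}\mathbf A_{(3)}^H]=\mathbb E\|\mathbf G\|_F^2\,\boldsymbol\Sigma$. Hence $\mathbf Q_\star$ is the population counterpart of $\mathbf U_3(:,1{:}p)$.

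Unitary changes of basis in the first two modes affect neither (2.1) nor $\mathbf A_{(3)}\mathbf A_{(3)}^H$. We therefore assume that $\mathbf P_1=\operatorname{diag}(\alpha_a)$ and $\mathbf P_2=\operatorname{diag}(\beta_b)$. The entries of $\mathbf G$ are then independent, with
$$\mathbb E|G_{ab}|^2=1/\omega_{ab},\qquad\omega_{ab}=\alpha_a+\beta_b>0.\tag{2.2}$$

## 3. A Decoupling Inequality for Singular Values

A general transformation produces correlated frontal slices. We compare them with independent slices that have the same marginal laws. The comparison holds for a larger class of couplings than our application needs.

**Definition 3.1 (admissible family).** Jointly circular Gaussian matrices $\mathbf Y_1,\dots,\mathbf Y_p$, of any sizes, are admissible if:

1. each $\mathbf Y_i$ has independent entries with variances of the form (2.2), where $\alpha$ and $\beta$ may depend on $i$;
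2. any two entries in the family with different variances are uncorrelated.

Every jointly circular Gaussian family of Ginibre matrices is admissible.

**Theorem 3.1 (Decoupling of Singular Values).** *Let $\mathbf Y_1,\dots,\mathbf Y_p$ be admissible. Let $\mathbf X_1,\dots,\mathbf X_p$ be independent, with $\mathbf X_i$ distributed as $\mathbf Y_i$. Let $F_i$ be increasing Borel functions of the squared singular values, with $\mathbb E|F_i(\mathbf Y_i)|<\infty$. Then, for every convex $\psi:\mathbb R\to\mathbb R$,*
$$\mathbb E\,\psi\Big(\sum_{i=1}^pF_i(\mathbf X_i)\Big)\le\mathbb E\,\psi\Big(\sum_{i=1}^pF_i(\mathbf Y_i)\Big).$$

We will express an expectation over independent matrices as a limit of weighted dimensions of spaces of polynomials. Introducing correlations amounts to a linear change of variables, which preserves those dimensions. The next two subsections supply the dictionary.

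### 3.1. Polynomials and Coherent States

Let $R=\mathbb C[z_e:e\in E]$, where $E$ is finite, and fix weights $\omega_e>0$. Give $R$ the Fock inner product, in which the monomials $z^m/\sqrt{m!}$ are orthonormal. Unitary changes of variables preserve this inner product [16]. For $Z\in\mathbb C^E$, the *coherent state*
$$k_Z(z)=\exp\Big(\sum_ez_e\overline{Z_e}-\tfrac12\|Z\|^2\Big)$$
is a unit vector in the completion of $R$.

Assign to $z^m$ the weighted degree $\sum_e\omega_em_e$. A subspace $M\subseteq R\otimes\mathbb C^\kappa$ is *graded* if it is the direct sum of its weighted-homogeneous parts $M^{(d)}$. For such $M$ and $h>0$, define
$$\mu_h(M)=c_h\sum_de^{-hd}\dim M^{(d)},\qquad c_h=\prod_e(1-e^{-h\omega_e}).$$
Let $P_M$ be the orthogonal projection onto the closure of $M$, and set
$$B_M(Z)=\sum_{j=1}^\kappa\|P_M(k_Z\otimes\mathbf e_j)\|^2\in[0,\kappa].$$
This sum is a trace, so it does not depend on the orthonormal basis $(\mathbf e_j)$ of $\mathbb C^\kappa$.

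**Lemma 3.1 (Weighted Dimension as an Expectation).** *Let $Z_h$ have independent circular Gaussian entries of variance $(e^{h\omega_e}-1)^{-1}$. For every graded $M$,*
$$\mu_h(M)=\mathbb E\,B_M(Z_h).$$

*Proof.* The coefficient of $z^m/\sqrt{m!}$ in $k_Z$ is $e^{-\|Z\|^2/2}\overline Z^{\,m}/\sqrt{m!}$. For $Z=Z_h$, distinct coefficients are orthogonal in $L^2$, because the phases of the entries are independent and uniform.

If $\zeta$ is circular Gaussian with variance $s=(e^{h\omega}-1)^{-1}$, then
$$\mathbb E\,\frac{e^{-|\zeta|^2}|\zeta|^{2m}}{m!}=\frac{s^m}{(1+s)^{m+1}}=(1-e^{-h\omega})e^{-h\omega m}.$$
Thus every $f\in R\otimes\mathbb C^\kappa$ that is homogeneous of weighted degree $d$ satisfies
$$\sum_j\mathbb E\,|\langle f,k_{Z_h}\otimes\mathbf e_j\rangle|^2=c_he^{-hd}\|f\|^2.$$
Sum over an orthonormal basis of $M$ consisting of homogeneous elements. ∎

### 3.2. Ideals That Detect Singular Values

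In this subsection, $R$ is the ring of polynomials in the entries of one $m\times n$ matrix, and $r=\min(m,n)$. We use the following standard facts [18, 22].

* **Cauchy decomposition.** There is an orthogonal decomposition $R=\bigoplus_\nu R_\nu$ over partitions $\nu$ with at most $r$ parts. The space $R_\nu$ is the $\mathrm{GL}_m$-isotypic component indexed by $\nu$. It consists of polynomials of ordinary degree $|\nu|$ and is invariant under $\mathrm{GL}_m\times\mathrm{GL}_n$.
* **Pieri's rule.** Multiplication by a linear form maps $R_\nu$ into the sum of the spaces $R_{\nu'}$ in which $\nu'$ is obtained from $\nu$ by adding one box.
* **Schur–Weyl duality.** Identify the polynomials of degree $N=|\nu|$ isometrically with $\mathrm{Sym}^N(\mathbb C^m\otimes\mathbb C^n)$. The projection $P_\nu$ onto $R_\nu$ is the restriction of $\Pi_\nu\otimes\mathbf I$, where $\Pi_\nu$ is the isotypic projection on $(\mathbb C^m)^{\otimes N}$. If $\mathbf H$ has eigenvalues $x$, then $\operatorname{tr}(\Pi_\nu\mathbf H^{\otimes N})=f^\nu s_\nu(x)$. Here $f^\nu$ counts standard tableaux and $s_\nu$ is the Schur polynomial.

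Two consequences are needed. First, for weights $\omega_{ab}=\alpha_a+\beta_b$, each $R_\nu$ is graded. Indeed, it is invariant under the substitutions $z_{ab}\mapsto e^{i\theta\alpha_a}z_{ab}e^{i\theta\beta_b}$ for all real $\theta$. This is where the Kronecker-sum assumption enters.

Second, if $F$ is increasing, then Pieri's rule shows that
$$\bigoplus_{\nu:\,F(h\nu)\ge\ell}R_\nu\tag{3.1}$$
is an ideal of $R$, for every $h>0$ and every $\ell$.

The next lemma is a Poissonized form of the Keyl–Werner theorem [19]. Its proof uses the elementary estimates found in [20].

**Lemma 3.2 (Concentration of Coherent States).** *Let $\mathbf Z_h$ be matrices with $\sqrt h\,\mathbf Z_h\to\mathbf Z$ as $h\to0$. Draw $\nu$ with probability $\|P_\nu k_{\mathbf Z_h}\|^2$. Then $h\nu\to x(\mathbf Z)$ in probability.*

*Proof.* Put $x=x(\mathbf Z_h)$ and $N=|\nu|$. The degree-$N$ part of $k_{\mathbf Z_h}$ corresponds to $e^{-\|\mathbf Z_h\|_F^2/2}\,\overline{\mathbf Z}_h^{\otimes N}/\sqrt{N!}$. Schur–Weyl duality gives
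$$\|P_\nu k_{\mathbf Z_h}\|^2=e^{-\sum_jx_j}\,\frac{f^\nu s_\nu(x)}{N!}.$$

A standard tableau is determined by the row of each entry, so $f^\nu\le N!/\prod_j\nu_j!$. There are at most $(N+1)^{r^2}$ semistandard tableaux of shape $\nu$ with entries in $\{1,\dots,r\}$. Each contributes at most $\prod_jx_j^{\nu_j}$ to $s_\nu(x)$, since entries in row $j$ are at least $j$ and $x$ is sorted. Hence
$$\|P_\nu k_{\mathbf Z_h}\|^2\le(N+1)^{r^2}\prod_{j=1}^r\frac{e^{-x_j}x_j^{\nu_j}}{\nu_j!}.$$

Let $\xi_j$ be independent Poisson variables with means $x_j$. The probability that $\|h\nu-x(\mathbf Z)\|_\infty>\varepsilon$ is at most
$$\mathbb E\Big[\big(1+\textstyle\sum_j\xi_j\big)^{r^2}\,\mathbf 1\{\|h\xi-x(\mathbf Z)\|_\infty>\varepsilon\}\Big].$$
Because $hx\to x(\mathbf Z)$, the polynomial factor has $L^2$ norm $O(h^{-r^2})$. By the Poisson tail bound, the event has probability $O(e^{-c/h})$ for some $c>0$. The Cauchy–Schwarz inequality finishes the proof. ∎

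### 3.3. Proof of the Decoupling Inequality

Suppose first that each $F_i$ takes values in $\{0,1,\dots,L\}$. In Steps 1–4, we prove that for every integer $\kappa\ge1$,
$$\mathbb E\min\Big(\sum_iF_i(\mathbf Y_i),\kappa\Big)\le\mathbb E\min\Big(\sum_iF_i(\mathbf X_i),\kappa\Big).\tag{3.2}$$

We will use that, almost surely, $F_i$ is constant near $x(\mathbf X_i)$. To see this, note that $F_i$ has at most $L$ jumps along each ray of matrices. Since $\mathbf X_i$ has a density, it almost surely has full rank and is not a jump point of its ray. For $x=x(\mathbf X_i)$, we then have $F_i((1-\varepsilon)x)=F_i((1+\varepsilon)x)$ for some $\varepsilon>0$. All points near $x$ lie coordinatewise between these two vectors, which proves the claim. The same holds for $\mathbf Y_i$.

**Step 1: The change of variables.** Collect the entries of all the matrices into vectors $X,Y\in\mathbb C^E$. Let $\boldsymbol\Omega=\operatorname{diag}(\omega_e)$ contain their reciprocal variances, and let $\mathbf C$ be the correlation matrix of $Y$. Admissibility says that $\mathbf C$ has identity diagonal blocks and commutes with $\boldsymbol\Omega$.

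We may assume that $\mathbf C$ is invertible. Otherwise, replace $Y$ by $\sqrt{1-\varepsilon}\,Y+\sqrt\varepsilon\,X'$, where $X'$ is an independent copy of $X$. This family is admissible, with correlation matrix $(1-\varepsilon)\mathbf C+\varepsilon\mathbf I$. Local constancy and bounded convergence allow $\varepsilon\to0$.

Let $\mathbf V=\mathbf C^{1/2}$, which also commutes with $\boldsymbol\Omega$. We may take $Y=\mathbf VX$. Let $\mathbf V_i$ be the block of rows that produces $\mathbf Y_i$. These rows are orthonormal. Define
$$(Z_h)_e=X_e\sqrt{\omega_e/(e^{h\omega_e}-1)}.$$
This vector has the law required in Lemma 3.1, and $\sqrt h\,Z_h\to X$.

**Step 2: A space of polynomials.** Let $R_i$ be the polynomial ring for the $i$-th matrix, so that $R=R_1\otimes\dots\otimes R_p$. For $1\le\ell\le L$, let $I_{i\ell}\subseteq R_i$ be the ideal (3.1) defined by $F_i$. The ideal that it generates in $R$ is
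$$J_{i\ell}=R_1\otimes\dots\otimes I_{i\ell}\otimes\dots\otimes R_p.$$
Choose vectors $\mathbf a_{i\ell}\in\mathbb C^\kappa$, independent of $h$, such that any $\kappa$ or fewer of them are linearly independent. Columns of a Vandermonde matrix suffice. Define the graded space
$$M_h=\sum_{i,\ell}J_{i\ell}\otimes\mathbf a_{i\ell}.$$

**Step 3: The independent matrices.** The Cauchy decomposition in each factor gives the orthogonal sum
$$M_h=\bigoplus_{\nu^1,\dots,\nu^p}\big(R_{1,\nu^1}\otimes\dots\otimes R_{p,\nu^p}\big)\otimes\operatorname{span}\{\mathbf a_{i\ell}:\ell\le F_i(h\nu^i)\}.$$
The span has dimension $\min(\sum_iF_i(h\nu^i),\kappa)$. The coherent state $k_{Z_h}$ factors over the matrix blocks $\mathbf Z_{h,i}$ of $Z_h$. Therefore
$$B_{M_h}(Z_h)=\sum_{\nu^1,\dots,\nu^p}\min\Big(\sum_iF_i(h\nu^i),\kappa\Big)\prod_i\|P_{\nu^i}k_{\mathbf Z_{h,i}}\|^2.$$
By Lemma 3.2 and local constancy, this converges almost surely to $\min(\sum_iF_i(\mathbf X_i),\kappa)$. Lemma 3.1 and bounded convergence yield
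$$\lim_{h\to0}\mu_h(M_h)=\mathbb E\min\Big(\sum_iF_i(\mathbf X_i),\kappa\Big).\tag{3.3}$$

**Step 4: The dependent matrices.** The substitution $f(z)\mapsto f(\mathbf Vz)$ is a ring automorphism of $R$. It preserves weighted degree because $\mathbf V$ commutes with $\boldsymbol\Omega$. The image $M_h'$ of $M_h$ is therefore graded, and
$$\mu_h(M_h')=\mu_h(M_h).\tag{3.4}$$
Moreover, $M_h'=\sum_{i,\ell}J'_{i\ell}\otimes\mathbf a_{i\ell}$, where $J'_{i\ell}$ is the ideal generated by the polynomials $f(\mathbf V_iz)$ with $f\in I_{i\ell}$.

Fix an outcome at which each $F_i$ is constant near $x(\mathbf Y_i)$, and fix a pair $(i,\ell)$ with $\ell\le F_i(\mathbf Y_i)$. Complete $\mathbf V_i$ to a unitary matrix by adding rows $\mathbf V_i^\perp$. Then
$$k_{Z_h}(z)=k_{\mathbf V_iZ_h}(\mathbf V_iz)\;k_{\mathbf V_i^\perp Z_h}(\mathbf V_i^\perp z).$$
The ideal $J'_{i\ell}$ contains $f(\mathbf V_iz)\,g(\mathbf V_i^\perp z)$ for every $f\in I_{i\ell}$ and every polynomial $g$. By unitary invariance of the Fock norm,
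$$\operatorname{dist}(k_{Z_h},J'_{i\ell})^2\le\operatorname{dist}(k_{\mathbf V_iZ_h},I_{i\ell})^2=\sum_{\nu:\,F_i(h\nu)<\ell}\|P_\nu k_{\mathbf V_iZ_h}\|^2.$$
Since $\sqrt h\,\mathbf V_iZ_h\to\mathbf Y_i$, Lemma 3.2 shows that the right side tends to zero.

By linearity, $\operatorname{dist}(k_{Z_h}\otimes\mathbf a,M_h')\to0$ for every $\mathbf a$ in
$$T=\operatorname{span}\{\mathbf a_{i\ell}:\ell\le F_i(\mathbf Y_i)\}.$$
Compute $B_{M_h'}$ in an orthonormal basis of $\mathbb C^\kappa$ that extends one of $T$. This gives
$$\liminf_{h\to0}B_{M_h'}(Z_h)\ge\dim T=\min\Big(\sum_iF_i(\mathbf Y_i),\kappa\Big).$$
By Fatou's lemma and Lemma 3.1, the left side of (3.2) is at most $\liminf_{h\to0}\mu_h(M'_h)$. Equations (3.3) and (3.4) now prove (3.2).

**Step 5: General functions.** Write $S_X=\sum_iF_i(\mathbf X_i)$ and $S_Y=\sum_iF_i(\mathbf Y_i)$. Their means agree, so (3.2) is equivalent to
$$\mathbb E(S_X-\kappa)_+\le\mathbb E(S_Y-\kappa)_+.\tag{3.5}$$
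Both sides agree for $\kappa\le0$ and are affine between consecutive integers. Hence (3.5) holds for all real $\kappa$.

By shifting and rescaling, (3.5) holds when the $F_i$ take finitely many values in $m^{-1}\mathbb Z$. A general $F_i$ is the $L^1$ limit of the increasing functions obtained by clipping $\lfloor mF_i\rfloor/m$ to $[-m,m]$. Thus (3.5) holds in general. For integrable variables with equal means, (3.5) for all real $\kappa$ is equivalent to the stated inequality for all convex $\psi$ [23, Section 3.A]. ∎

### 3.4. Special Considerations for Complex Entries

Theorem 3.1 gives positive dependence in both directions.

**Corollary 3.1 (Joint Tails of Singular Values).** *For an admissible family, any indices $j_i$, and any thresholds $t_i$,*
$$\mathbb P\big(\sigma_{j_i}(\mathbf Y_i)>t_i\text{ for all }i\big)\ge\prod_i\mathbb P\big(\sigma_{j_i}(\mathbf Y_i)>t_i\big).$$
*The same inequality holds for the events $\{\sigma_{j_i}(\mathbf Y_i)\le t_i\}$.*

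*Proof.* Take $F_i=\mathbf 1\{\sigma_{j_i}>t_i\}$. Use $\psi(s)=(s-p+1)_+$ for the first claim and $\psi(s)=(1-s)_+$ for the second. ∎

This applies, for example, to overlapping submatrices of a Ginibre matrix and to the different unfoldings of one standard complex Gaussian tensor.

**Remark 3.1.** The real analogue of Theorem 3.1 is false, even for scalars; see also [10]. Let $Y_1,Y_2,Y_3$ be the projections of a standard Gaussian vector $g\in\mathbb R^2$ onto unit vectors at mutual angles $120^\circ$. Then $\min_i|Y_i|\le\|g\|/2$, so all three exceed $t$ in modulus with probability at most $e^{-2t^2}$. For independent variables, this probability is $e^{-(3/2+o(1))t^2}$ as $t\to\infty$.

## 4. Optimal Transformations for the $\star_{\mathbf Q}$-SVDII

We now return to the tensor model. Decoupling leaves only the variances of the transformed slices to be optimized.

**Theorem 4.1 (Optimal Expected $\star_{\mathbf Q}$-SVDII Error).** *Let $\mathcal A$ follow Definition 2.3. Let $r=\min(n_1,n_2)$, $1\le p\le n_3$, and $1\le\kappa\le rp$. For every fixed $\mathbf Q\in\mathrm{St}_{n_3,p}(\mathbb C)$,*
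$$\mathbb E\|\mathcal A-\mathcal A_\kappa(\mathbf Q_\star)\|_F^2\le\mathbb E\|\mathcal A-\mathcal A_\kappa(\mathbf Q)\|_F^2.$$
*If $\lambda_p>0$ and $\kappa<rp$, equality holds if and only if $\mathbf Q$ is a Karhunen–Loève transform.*

*Proof.* Let $\mathbf X_1,\dots,\mathbf X_p$ be independent copies of $\mathbf G$, and put $x_{ij}=\sigma_j(\mathbf X_i)^2$. For $v\in[0,\infty)^p$, define
$$\Phi(v)=\mathbb E\max_{|S|=\kappa}\sum_{(i,j)\in S}v_ix_{ij}.\tag{4.1}$$
This function is convex, coordinatewise increasing, and invariant under permutations of $v$.

**Decoupling.** Let $\mathbf q_i$ be the columns of $\mathbf Q$, and set $v_i=\mathbf q_i^H\boldsymbol\Sigma\mathbf q_i$. We can write $\widehat{\mathcal A}_{:,:,i}=\sqrt{v_i}\,\mathbf Y_i$, with $\mathbf Y_i$ distributed as $\mathbf G$. If $v_i=0$, take $\mathbf Y_i$ independent of everything else. Entries in different positions $(a,b)$ are independent, so this family is admissible.

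Apply (3.2) with $F_i(x)=\#\{j:v_ix_j>t\}$ and integrate over $t$. By (2.1),
$$\mathbb E\|\mathcal A-\mathcal A_\kappa(\mathbf Q)\|_F^2\ge\mathbb E\|\mathcal A\|_F^2-\Phi(v).\tag{4.2}$$
For $\mathbf Q_\star$, the slices are independent and $v$ is a permutation of $\lambda=(\lambda_1,\dots,\lambda_p)$. In that case (4.2) is an equality.

**Majorization.** By Ky Fan's maximum principle, the sum of any $m$ entries of $v$ is at most $\lambda_1+\dots+\lambda_m$. Hence $v\le u$ for some $u$ in the convex hull $K$ of the permutations of $\lambda$ [24]. Therefore
$$\Phi(v)\le\Phi(u)\le\Phi(\lambda),\tag{4.3}$$
which proves optimality.

**Equality.** Suppose that $\lambda_p>0$, $\kappa<rp$, and $\mathbf Q$ is optimal. Then both inequalities in (4.3) are equalities. We use that $(x_{ij})$ has full support in $W_r^p$.

If $v_i<u_i$, the maximum in (4.1) is strictly larger for $u$ than for $v$ whenever $x_{i1}$ is sufficiently large and all other entries are below one. This event has positive probability, so $v=u$.

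If $u$ is not a permutation of $\lambda$, it is the midpoint of distinct points $u',u''\in K$. These have positive entries and equal sums, so they are not proportional. We can thus find $i\ne k$ and $\xi,\eta>0$ with
$$u_i'\xi>u_k'\eta,\qquad u_i''\xi<u_k''\eta.$$
Let one squared singular value in slice $i$ be $\xi$, and one in slice $k$ be $\eta$. Of the remaining $rp-2\ge\kappa-1$ values, let $\kappa-1$ be very large and the others very small. Near this configuration, the maximizing sets in (4.1) for $u'$ and $u''$ are unique and different. Hence
$$\Phi(u)<\tfrac12\big(\Phi(u')+\Phi(u'')\big)\le\Phi(\lambda),$$
a contradiction.

After reordering the columns, we have $\mathbf q_i^H\boldsymbol\Sigma\mathbf q_i=\lambda_i$ for all $i$. Thus $\mathbf q_1$ maximizes the Rayleigh quotient and is an eigenvector. Repeating this on successive orthogonal complements completes the proof. ∎

**Remark 4.1.** One eigenbasis is optimal for all $p$ and $\kappa$, and it does not depend on $\mathbf P_1$ or $\mathbf P_2$. If $\boldsymbol\Sigma$ is circulant and $p=n_3$, the Fourier transform of the original t-product [1] is optimal among all fixed unitary transformations. The same holds for the discrete cosine transform whenever it diagonalizes $\boldsymbol\Sigma$.

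Gaussianity alone does not suffice. The following example randomizes the counterexample in [4].

**Example 4.1 (A Nonseparable Gaussian Tensor).** Let $g_1,g_2$ be independent standard complex Gaussians. Let $\mathcal A\in\mathbb C^{2\times2\times2}$ have zero off-diagonal tubes and
$$\mathcal A_{1,1,:}=g_1(\cos\theta,\sin\theta),\qquad\mathcal A_{2,2,:}=g_2(\cos\theta,-\sin\theta).$$
Then $\mathbb E[\mathbf A_{(3)}\mathbf A_{(3)}^H]=\operatorname{diag}(2\cos^2\theta,2\sin^2\theta)$. For $0<\theta<\pi/4$, its eigenvectors are the standard basis vectors, up to phases.

Take $p=\kappa=2$. At $\theta=\pi/4$, the identity has expected squared error $\mathbb E\min(|g_1|^2,|g_2|^2)=1/2$, while the Haar matrix has error zero. By continuity, the Haar matrix remains strictly better for $\theta$ slightly below $\pi/4$.

### 4.1. Other Measures of Error

The same transformation is optimal for other losses, including the nuclear norm of the discarded part in the transform domain.

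**Corollary 4.1 (Concave Spectral Losses).** *Let $\mathcal A$ follow Definition 2.3, with $p=n_3$. Let $\varphi$ be continuous, increasing, and concave on $[0,\infty)$, with $\varphi(0)=0$. Then $\mathbf Q_\star$ minimizes, over fixed unitary $\mathbf Q$, the expected sum of $\varphi(\sigma^2)$ over the discarded singular values.*

*Proof.* The sum equals $\int_0^\infty(N_t-\kappa)_+\,d\varphi(t)$. By (3.5), its expectation is at least
$$\Psi(v)=\mathbb E\min_{|S|=rp-\kappa}\sum_{(i,j)\in S}\varphi(v_ix_{ij}),$$
with equality for $\mathbf Q_\star$. The function $\Psi$ is concave and symmetric. Since $p=n_3$, Schur's theorem on diagonals gives $v\in K$, so $\Psi(v)\ge\Psi(\lambda)$. ∎

For white slices, we can also normalize each sample by its own norm.

**Corollary 4.2 (Relative Error).** *If $\mathbf G$ is Ginibre in Definition 2.3, then $\mathbf Q_\star$ minimizes $\mathbb E\big[\|\mathcal A-\mathcal A_\kappa(\mathbf Q)\|_F^2/\|\mathcal A\|_F^2\big]$ over fixed $\mathbf Q\in\mathrm{St}_{n_3,p}(\mathbb C)$.*

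*Proof.* Write $\|\mathcal A\|_F^{-2}=\int_0^\infty e^{-s\|\mathcal A\|_F^2}\,ds$. Weighting the law of $\mathcal A$ by $e^{-s\|\mathcal A\|_F^2}$ gives a positive multiple of the same model with covariance $\boldsymbol\Sigma(\mathbf I+s\boldsymbol\Sigma)^{-1}$. This matrix has the same ordered eigenvectors as $\boldsymbol\Sigma$. Apply Theorem 4.1 for each $s$ and integrate. ∎

### 4.2. Learning the Transformation

In practice, $\boldsymbol\Sigma$ is unknown. Let $\mathbf U_3$ be the left singular matrix of the concatenated mode-3 unfoldings of $L$ training tensors. Define
$$\mathrm{RE}(\mathbf Q)=\left(\frac{\mathbb E\|\mathcal A-\mathcal A_\kappa(\mathbf Q)\|_F^2}{\mathbb E\|\mathcal A\|_F^2}\right)^{1/2},\qquad n_{\mathrm{eff}}=\frac{\big(\sum_{a,b}\omega_{ab}^{-1}\big)^2}{\sum_{a,b}\omega_{ab}^{-2}},$$
where the expectation includes any randomness in $\mathbf Q$. For white slices, $n_{\mathrm{eff}}=n_1n_2$.

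**Corollary 4.3 ($\star_{\mathbf Q}$-SVDII Error for $\mathbf U_3$).** *Suppose that $\mathcal A$ and the $L$ training tensors are independent samples from the same model in Definition 2.3. Then*
$$\mathrm{RE}\big(\mathbf U_3(:,1{:}p)\big)\le\min_{\mathbf Q\in\mathrm{St}_{n_3,p}(\mathbb C)}\mathrm{RE}(\mathbf Q)+2\sqrt{\frac{n_3}{L\,n_{\mathrm{eff}}}}.$$

*Proof.* Let $c=\mathbb E\|\mathbf G\|_F^2$. For fixed matrices $\mathbf B$ and $\mathbf Q$, put
$$\rho(\mathbf B,\mathbf Q)=\Big(c^{-1}\,\mathbb E\operatorname{dist}\big(\mathcal G\times_3\mathbf B,\mathcal B_\kappa(\mathbf Q)\big)^2\Big)^{1/2}.$$
This depends on $\mathbf B$ only through $\mathbf B\mathbf B^H$. It is $1$-Lipschitz in $\mathbf B$ for the Frobenius norm, since $\mathbb E\|\mathcal G\times_3\mathbf B\|_F^2=c\|\mathbf B\|_F^2$.

The columns of $\widehat{\mathbf Q}=\mathbf U_3(:,1{:}p)$ are leading eigenvectors of $\boldsymbol\Sigma^{1/2}\mathbf S\boldsymbol\Sigma^{1/2}$, where
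$$\mathbf S=\frac1{cL}\sum_{l=1}^L\sum_{a,b}\omega_{ab}^{-1}\,\mathbf g_{lab}\mathbf g_{lab}^H$$
and the $\mathbf g_{lab}\in\mathbb C^{n_3}$ are independent standard Gaussian vectors. Set $\mathbf B=\boldsymbol\Sigma^{1/2}$, $\widehat{\mathbf B}=\mathbf B\mathbf S^{1/2}$, and $\delta=\|\widehat{\mathbf B}-\mathbf B\|_F$. Conditional on the training data, Theorem 4.1 applies to the covariance $\widehat{\mathbf B}\widehat{\mathbf B}^H$. It gives the middle inequality in
$$\rho(\mathbf B,\widehat{\mathbf Q})\le\rho(\widehat{\mathbf B},\widehat{\mathbf Q})+\delta\le\rho(\widehat{\mathbf B},\mathbf Q_\star)+\delta\le\rho(\mathbf B,\mathbf Q_\star)+2\delta.$$

Since $(\mathbf S^{1/2}-\mathbf I)^2\preceq(\mathbf S-\mathbf I)^2$ and $\mathbb E(\mathbf g\mathbf g^H-\mathbf I)^2=n_3\mathbf I$,
$$\mathbb E\,\delta^2\le\operatorname{tr}\big(\boldsymbol\Sigma\,\mathbb E(\mathbf S-\mathbf I)^2\big)=\frac{n_3\operatorname{tr}\boldsymbol\Sigma}{L\,n_{\mathrm{eff}}}.$$
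Take $L^2$ norms over the training data and divide by $\sqrt{\operatorname{tr}\boldsymbol\Sigma}$. ∎

## 5. Conclusions

For separable circular Gaussian tensors with Kronecker-sum slice precision, the search for the best fixed projected product reduces to an eigenvalue problem. The Karhunen–Loève transform has two advantages. It makes the slice variances as unequal as possible, and it makes the slices independent. Theorem 3.1 shows that, in expectation, independence can only help when singular values compete for a common budget.

We leave three questions open. The first is whether Theorem 4.1 holds for real data. This contains the Mallat–Zeitouni conjecture, and Remark 3.1 shows that our decoupling step is unavailable. The second is whether the Kronecker-sum assumption can be replaced by an arbitrary covariance within the slices. The third is whether $\mathbf U_3$, computed from the same tensor that is being compressed, always does at least as well in expectation as $\mathbf Q_\star$.
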